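# An elementary proof of the influence function expansion for depth-weighted L-statistics with smooth weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main limit theorem of Dang, Serfling, and Zhou expands a depth-weighted L-statistic as an average of influence function (IF) values. It assumes a smooth weight function, a weighted moment condition, and a depth process that is stochastically bounded and, outside sets of vanishing probability, asymptotically linear. A short, self-contained proof is given under these conditions, with the usual conventions that IFs have mean zero and that the exceptional sets are nonrandom. The linear approximation is needed at only two random points, after which the problem reduces to the variance of a U-statistic of order two. No empirical process theory is used, and one of the original integrability conditions turns out to follow from the others.

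**Keywords:** depth function; influence function; L-statistic; U-statistic; uniform integrability

**AMS Subject Classification:** Primary 62G20; Secondary 60F05

## 1. Introduction

A depth function ranks the points of $\mathbb R^d$ by their centrality in a distribution. Familiar examples are the halfspace depth (Tukey, 1975), the simplicial depth (Liu, 1990), and the spatial depth (Vardi and Zhang, 2000). Weighting each observation by a function of its sample depth produces a depth-weighted L-statistic, or DL-statistic. Its asymptotic theory must deal with the fact that every weight depends on the whole sample.

Limit theorems for such statistics are given by Dümbgen (1992) for the simplicial depth, Gao (2003) for the spatial depth, and Massé (2004) for the halfspace depth. General depths are treated by Zuo, Cui, and He (2004), and the corresponding scatter estimators by Zuo and Cui (2005). Dang, Serfling, and Zhou (2008), hereafter DSZ, compute the influence functions (IFs) of three depths and apply them through a general IF expansion for DL-statistics, their Theorem 3.2. For the essential steps of its proof they refer to Zuo, Cui, and He (2004).

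Here that theorem is proved directly, under its own smoothness, moment, boundedness, and linearity conditions, listed in Section 3. The simplification comes from symmetry. The errors made by linearizing the $n$ weights are identically distributed, so it suffices to show that one of them is small in mean, on an event of high probability. This single step disposes of the Taylor remainder, the exceptional sets, and the effect of each observation on its own depth.

Section 2 states this argument as a lemma. Section 3 applies it to DL-statistics and compares the result with the earlier approach. Both proofs are given in full in the Appendix.

## 2. In-sample averages of asymptotically linear functions

Let $X_0,X_1,X_2,\ldots$ be independent with distribution $F$ on $\mathbb R^d$. The sample is $X_1,\ldots,X_n$, with empirical distribution $F_n$, and $X_0$ serves as a new observation. All functions are assumed jointly measurable in their arguments and the sample. Statements about suprema may be read in outer probability.

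**Lemma 2.1:** *Let $Z_n(x)=Z_n(x;X_1,\ldots,X_n)$ be real-valued and symmetric in $X_1,\ldots,X_n$. Let $k$ be a real-valued function with $\int k(x,z)\,F(dz)=0$ for $F$-almost every $x$, and put*

$$G_n(x)=n^{-1/2}\sum_{j=1}^n k(x,X_j).$$

*Suppose that*

*(A1) $\sup_x|Z_n(x)|=O_p(1)$;*

*(A2) $Z_n(X_i)-G_n(X_i)=o_p(1)$ for $i=0$ and for $i=1$.*

*Then $E\,k(X_1,X_2)^2<\infty$ and, with $\bar k(z)=\int k(x,z)\,F(dx)$,*

$$n^{-1}\sum_{i=1}^n Z_n(X_i)=n^{-1/2}\sum_{j=1}^n\bar k(X_j)+o_p(1). \tag{1}$$

Note that:

(1) Square integrability of $k$ is a conclusion, and no moment of the diagonal $k(X_1,X_1)$ is required.

(2) No continuity in $x$ is assumed, nor any bound on the size of the class $\{k(x,\cdot)\}$.

## 3. Application to DL-statistics

Let $D$ be a depth function, scaled to take values in $[0,1]$, and let $W$ be a weight function on $[0,1]$. The DL-statistic is $L(F_n)$, where

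$$L(F)=\frac{\int x\,W(D(x,F))\,F(dx)}{\int W(D(x,F))\,F(dx)}.$$

We abbreviate $L=L(F)$ and $D(x)=D(x,F)$, and write

$$D_r=\{x:D(x)\ge r\},\qquad H_n(x)=\sqrt n\,\{D(x,F_n)-D(x)\},\qquad \nu_n=\sqrt n\,(F_n-F).$$

The IF of the depth at $x$ is

$$h(x,z)=\lim_{\varepsilon\downarrow0}\frac{D(x,(1-\varepsilon)F+\varepsilon\delta_z)-D(x)}{\varepsilon}.$$

As in Section 2 of DSZ, IFs are taken to have mean zero: $\int h(x,z)\,F(dz)=0$ for $F$-almost every $x$ at which $h$ is used. Section 3.2 shows that this loses nothing.

### 3.1. *Asymptotics of DL-statistics*

The conditions, labelled as in DSZ, refer to a fixed $r_0\ge0$.

(C1) $B=\int W(D(x))\,F(dx)>0$.

(C2) $\int\|x\|\,W(D(x))\,F(dx)<\infty$.

(C3) $W$ is continuously differentiable and vanishes on $[0,\alpha r_0]$ for some $\alpha>1$.

(D1) $\|H_n\|_\infty=O_p(1)$ and $\sup_{x\in D_{r_0}}\|x\|\,|H_n(x)|=O_p(1)$.

(D2) $\int\|x\|^2\,W(D(x))^2\,F(dx)<\infty$.

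(D3) $h$ exists, and $H_n(x)=\int h(x,z)\,\nu_n(dz)+o_p(1)$ uniformly on nonrandom sets $S_n\subset D_{r_0}$ with $F(D_{r_0}\setminus S_n)\to0$.

(D4) $\int\big[\int\|x\|\,|W'(D(x))\,h(x,z)|\,F(dx)\big]^2F(dz)<\infty$.

Define

$$K(z)=\frac1B\left\{\int(x-L)\,W'(D(x))\,h(x,z)\,F(dx)+(z-L)\,W(D(z))\right\}. \tag{2}$$

This is the function written $\mathrm{IF}(z;L(F),F)$ in the theorem of DSZ, who take the formula from Zuo, Cui, and Young (2004). We use (2) only as a definition.

**Theorem 3.1:** *Assume (C1)–(C3) and (D1)–(D3), with $h$ of mean zero. Then $K$ is defined $F$-almost everywhere, $E K(X_1)=0$, $E\|K(X_1)\|^2<\infty$, and*

$$L(F_n)-L(F)=n^{-1}\sum_{i=1}^nK(X_i)+o_p(n^{-1/2}). \tag{3}$$

*Consequently $\sqrt n\,\{L(F_n)-L(F)\}\xrightarrow{d}N\big(0,E\{K(X_1)K(X_1)^T\}\big)$. Moreover, (D4) holds.*

This is Theorem 3.2 of DSZ, with (D4) moved from the hypotheses to the conclusion. Both $r_0=0$ and $r_0>0$ are covered.

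#### Comparison with the empirical process approach

We compare with the earlier method as set out by Zuo and Cui (2005, Section 2). It starts from the decomposition (5) below, which we also use. The weights are then linearized over the whole depth region, leaving

$$\int(x-L)\,W'(D(x))\,H_n(x)\,F_n(dx).$$

To replace $F_n$ by $F$ in this integral, the method appeals to asymptotic tightness of the process $H_n$. Zuo and Cui assume that $\{h(x,\cdot):x\in S_n\}$ is a Donsker class and that $\int_{D_{r_0}}\|x\|\,|W'(D(x))|\,F(dx)<\infty$. Neither assumption is in the list above, and neither is needed here. Tightness in a function space is replaced by Fatou's lemma, uniform integrability, and a variance calculation.

These ingredients are classical. Step 1 of the proof of Lemma 2.1 is a quantitative form of the converse central limit theorem (compare Durrett, 2019, Section 3.4). Step 3 is the projection of Hoeffding (1948). Reduction of a plug-in average to a U- or V-statistic is standard when moments of the kernel are assumed (Newey and McFadden, 1994, Section 8), and Gao (2003) uses V-statistics for the spatial depth. Gnettner, Kirch, and Nieto-Reyes (2024) use leave-one-out arguments for depth rank statistics, assuming a deterministic bound on the effect of deleting an observation. What is added here is that (A1) and (A2) alone supply the moments and justify the reduction.

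### 3.2. *Role of the conventions*

*Centering.* Subtracting its mean from $h(x,\cdot)$ leaves (D3) unchanged and changes (2), when defined, by a constant. For uncentered $h$, Theorem 3.1 therefore gives (3) with $K-EK(X_1)$ in place of $K$. Hence (3) itself holds exactly when $EK(X_1)=0$, so the convention excludes no case in which the expansion is true.

*Exceptional sets.* Condition (D3) follows Zuo and Cui (2005) in requiring $F(D_{r_0}\setminus S_n)=o(1)$, where DSZ print $o_p(1)$. Our proof uses only

$$P(X_i\in D_{r_0}\setminus S_n)\to0,\qquad i=0,1, \tag{4}$$

so it applies unchanged to sample-dependent sets satisfying (4).

For such sets, the case $i=0$ is equivalent to $F(D_{r_0}\setminus S_n)=o_p(1)$. The case $i=1$ cannot be omitted, since $S_n$ could otherwise exclude the entire sample. For an artificial example, take $F$ uniform on $[0,1]$, $W(r)=r$, and $r_0=0$. Put

$$D(x,G)=\tfrac12\big(1+I_{(x>1/2)}\sqrt{G\{x\}}\,\big)$$

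for finitely supported $G$, and $D(x,G)=\frac12$ otherwise. Then $h=0$, the process $H_n$ vanishes off the sample, and all the other conditions hold. Yet the first term on the right of (5) tends to $1/16$, so (3) fails.

## 4. Appendix: Proofs

**Proof:** (Proof of Lemma 2.1).

*Step 1: $k$ is square integrable.* By (A1), choose $M>1$ such that $P(|Z_n(x)|>M-1)\le1/10$ for all $x$ and all large $n$. By (A2) with $i=0$ and Fatou's lemma,

$$\liminf_n P(|Z_n(x)-G_n(x)|>1)=0\quad\text{for $F$-almost every }x.$$

Fix such an $x$ at which $k(x,\cdot)$ has mean zero, and let $\varphi$ be the characteristic function of $k(x,X_1)/M$. For infinitely many $n$ we have $P(|G_n(x)|>M)\le1/9$, and hence

$$|\varphi(n^{-1/2})|^n\ \ge\ E\cos\{G_n(x)/M\}\ \ge\ \tfrac89\cos1-\tfrac19\ >\ \tfrac13 .$$

The variable $Y=\{k(x,X_1)-k(x,X_2)\}/M$ has characteristic function $|\varphi|^2$. Since $1-t\le-\log t$, for these $n$,

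$$E\big[n\{1-\cos(Y/\sqrt n)\}\big]=n\{1-|\varphi(n^{-1/2})|^2\}\le\log9.$$

Fatou's lemma gives $EY^2/2\le\log9$, that is, $E\,k(x,X_1)^2\le M^2\log9$. Now integrate over $x$.

*Step 2: reduction to a U-statistic.* Put

$$R_{ni}=Z_n(X_i)-n^{-1/2}\sum_{j\ne i}k(X_i,X_j),\qquad A_n=\Big\{\max_{1\le i\le n}|Z_n(X_i)|\le C\Big\},$$

where $C$ is a constant. Then $R_{n1}=o_p(1)$, by (A2) with $i=1$ and because $n^{-1/2}k(X_1,X_1)\to0$. The terms $k(X_1,X_j)$, $j\ge2$, are centered and uncorrelated, so

$$E(I_{A_n}R_{n1}^2)\le2C^2+2E\,k(X_1,X_2)^2.$$

Thus $I_{A_n}R_{n1}$ is uniformly integrable and tends to zero in mean. By symmetry,

$$E\Big(I_{A_n}\Big|n^{-1}\sum_{i=1}^nR_{ni}\Big|\Big)\le E(I_{A_n}|R_{n1}|)\to0.$$

By (A1), $\limsup_nP(A_n^c)$ can be made arbitrarily small by taking $C$ large. Therefore

$$n^{-1}\sum_{i=1}^nZ_n(X_i)=n^{-3/2}\sum_{i\ne j}k(X_i,X_j)+o_p(1).$$

*Step 3: projection.* By Step 1, $\bar k$ is square integrable with mean zero, and $q(x,z)=k(x,z)-\bar k(z)$ is square integrable with mean zero in each argument. Write

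$$n^{-3/2}\sum_{i\ne j}k(X_i,X_j)=\frac{n-1}{n}\,n^{-1/2}\sum_{j=1}^n\bar k(X_j)+n^{-3/2}\sum_{i\ne j}q(X_i,X_j).$$

Two terms of the last sum are uncorrelated unless they have the same unordered pair of indices. The final term therefore has second moment at most $2E\,q(X_1,X_2)^2/n$, and (1) follows. □

**Proof:** (Proof of Theorem 3.1). Put $\Lambda=\max|W'|$, $B_n=\int W(D(x,F_n))\,F_n(dx)$, and

$$Z_n(x)=\sqrt n\,(x-L)\{W(D(x,F_n))-W(D(x))\},\qquad k(x,z)=(x-L)\,W'(D(x))\,h(x,z).$$

Since $|B_n-\int W(D(x))\,F_n(dx)|\le\Lambda\|H_n\|_\infty/\sqrt n$, the law of large numbers gives $B_n\to B>0$ in probability. When $B_n\ne0$, the definition of $L(F_n)$ gives

$$B_n\sqrt n\,\{L(F_n)-L\}=n^{-1}\sum_{i=1}^nZ_n(X_i)+n^{-1/2}\sum_{i=1}^n(X_i-L)\,W(D(X_i)). \tag{5}$$

We check (A1) and (A2) for each coordinate of $Z_n$ and $k$.

Outside $D_{r_0}$ we have $k=0$ and, with probability tending to one, $Z_n\equiv0$. Indeed, for $r_0=0$ there are no such points. For $r_0>0$, both depths at every such point are below $\alpha r_0$ once $\|H_n\|_\infty\le\sqrt n\,(\alpha-1)r_0$. On $D_{r_0}$,

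$$\|Z_n(x)\|\le\Lambda(\|x\|+\|L\|)\,|H_n(x)|,$$

so (D1) gives (A1).

For (A2), let $X$ be $X_0$ or $X_1$. By the preceding paragraph, it suffices to work on the event $\{X\in D_{r_0}\}$. There,

$$Z_n(X)=(X-L)\{W'(D(X))\,H_n(X)+o_p(1)\}=n^{-1/2}\sum_{j=1}^nk(X,X_j)+o_p(1).$$

The first equality follows from the mean value theorem, uniform continuity of $W'$, and $H_n(X)=O_p(1)$. The second follows from (D3) and (4), because $X-L$ does not depend on $n$.

By Lemma 2.1, $\bar k$ is square integrable with mean zero. So is $(z-L)W(D(z))$, by (D2) and the definition of $L$, and hence so is $K$. By (1), the right side of (5) equals

$$B\,n^{-1/2}\sum_{i=1}^nK(X_i)+o_p(1).$$

Dividing by $B_n$ and applying the central limit theorem gives (3) and the normal limit.

Finally, the verification of (A1) and (A2) remains valid with the factor $x-L$ replaced by $x$. Lemma 2.1 then gives $\iint\|x\|^2\{W'(D(x))\,h(x,z)\}^2F(dx)F(dz)<\infty$, and (D4) follows by Jensen's inequality. □
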